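# One Token Can Destabilize Router–Expert Alternation: A $d\sqrt{\log d}$ Law for Mixtures of Generalists and Specialists

Claude

*Autonomous unpublished manuscript*

## Abstract

CoMiGS (Fan et al., 2025) trains a mixture of generalists and specialists by alternating minimization, fitting the experts on a training set and the router on a separate validation set. Its general convergence guarantee assumes that the alternation is a contraction. We ask how much data this takes. For linear experts, Gaussian tokens in dimension $d$ and noiseless labels, we compute the local contraction factor exactly, to leading order, whenever it exceeds its population value. Order $d$ validation tokens suffice, but order $d\sqrt{\log d}$ training tokens are generically necessary, however large the validation set is. For one generalist and one specialist, the threshold is sharp and explicit. The instability comes from individual tokens near a routing boundary, and it survives arbitrarily small fixed learning rates. It disappears if both steps share one dataset or if tokens are suitably reweighted.

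## 1. Introduction

A Mixture-of-Experts (MoE) model has expert parameters and routing parameters, and the two need not be fitted on the same data. In CoMiGS, users share a generalist and keep private specialists. The experts minimize a training loss, the routers minimize a validation loss, and the two steps alternate.

Fan et al. (2025) prove linear convergence assuming a shared optimum and a contraction property. They verify contraction locally when both steps minimize the same function, and they expect statistically similar datasets to behave in the same way. With two datasets, however, the steps need not decrease a common loss. This raises the question: *if both sets come from the same distribution and have exactly the same optimum, how large must each be for that optimum to attract the iterates?*

The model has order $d$ parameters, so one might expect order $d$ tokens to suffice, with the small validation set as the bottleneck. We show that the bottleneck is the training set, and that no fixed number of training tokens per parameter is enough.

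The cause is a token on which the router is undecided while the experts strongly disagree. If the router moves in the direction of that token, the experts make a large correction to keep fitting it. The router never sees the token, and it answers the correction with a move that can exceed the original one.

Our contributions are the following:

- We reduce the local contraction factor to a maximum over matrices of fixed size, for any number of users and specialists (Theorem 3.1).
- We deduce that stability takes $\Theta(d\sqrt{\log d})$ training tokens and $O(d)$ validation tokens (Corollary 3.2), and we find the sharp constant for two experts (Section 4).
- We show that the instability persists under gradient steps (Theorem 3.3), and that heavy tails turn the logarithm into a power of $d$ (Theorem 4.2).
- We give a reweighting that keeps the data split and needs only $O(d)$ tokens (Theorem 3.4).

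## 2. Related Work

**Alternating Minimization.** The closest work is Fan et al. (2025), whose updates and linear-expert model we use. Their global result concerns one dataset and a strongly regularized relaxation, and our results do not contradict their theorems. The same data split appears in first-order DARTS (Liu et al., 2019). For a single objective, a positive definite Hessian gives local linear convergence; see Spokoiny (2025) for a quantitative version. Sharp high-dimensional analyses use fresh samples at every step (Chandrasekher et al., 2021; 2022) or, through the replica method, one reused sample (Okajima & Takahashi, 2024). Guarantees for MoE training include Makkuva et al. (2019) and Fruytier et al. (2024). We know of no earlier stability threshold for MoE training on two reused samples.

**Extreme Samples and Outlying Eigenvalues.** Samples with large weights disrupt spectral initialization in phase retrieval, which motivates truncation (Chen & Candès, 2017). Sous & Winer (2026) study rare spikes that destabilize gradient descent, an effect that a smaller step size removes. The determinant criterion for low-rank outliers is standard (Tao, 2013). Our lower bound combines it with a normal-family theorem. Related uses of complex analysis appear in Bordenave et al. (2022), for characteristic polynomials, and in Tcaciuc (2019), who applies Picard's theorem to rank-one perturbations.

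## 3. Method

### 3.1 Notation and Problem Setup

There are $N$ users, one generalist with index $0$, and specialists $1,\dots,q$. Each specialist belongs to one user, and each user has at least one. Let $E_k$ consist of $0$ and the specialists of user $k$. With experts $\Theta=(\theta_0,\dots,\theta_q)$ and router $\Phi=(\phi_1,\dots,\phi_q)$, user $k$ predicts

$$F_k(x)=\sum_{j\in E_k}\pi_j(x)\langle\theta_j,x\rangle,\qquad \pi_j(x)=\frac{e^{\langle\phi_j,x\rangle}}{\sum_{l\in E_k}e^{\langle\phi_l,x\rangle}}.$$

We fix $\phi_0=0$ to remove the shift invariance of the softmax.

**Assumption 1 (Shared Optimum).** Each user has $n$ training and $m$ validation tokens. All tokens are independent standard Gaussian vectors $x=(z,\xi)\in\mathbb R^s\times\mathbb R^d$. The labels are the predictions of a teacher $(\Theta^\star,\Phi^\star)$ whose vectors lie in $\mathbb R^s$.

**Assumption 2 (General Position).** Put $\delta_j=\theta_j^\star-\theta_0^\star$. For each $k$, the vectors $\phi_j^\star,\delta_j$ with $j\in E_k\setminus\{0\}$ are linearly independent.

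By rotation invariance, placing the teacher in $\mathbb R^s$ is only a choice of coordinates. Throughout, $N,q,s$ and the teacher are fixed, and

$$d\to\infty,\qquad n/d\to\infty,\qquad m/d\to\infty. \tag{1}$$

We write "w.h.p." for probability tending to one. The ratios in (1) may diverge arbitrarily slowly. Hence the w.h.p. statements below hold with probability $0.99$ once $d$, $n/d$ and $m/d$ exceed a constant. This is what we mean when we say that $O(d)$ tokens suffice.

The losses $f_{\rm train}$ and $f_{\rm valid}$ are the sums of squared errors over all users, divided by $2n$ and $2m$. The algorithm alternates

$$u_1(\Theta)=\arg\min_\Phi f_{\rm valid}(\Theta,\Phi),\qquad u_2(\Phi)=\arg\min_\Theta f_{\rm train}(\Theta,\Phi),$$

where we take the local minimizers near the teacher.

### 3.2 A Token-Level Formulation

For a token of user $k$, let $a=a(z)\in\mathbb R^{q+1}$ be the teacher's gate vector, extended by zero outside $E_k$. Define

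$$b(a,w)_j=a_j\Big\langle\delta_j-\sum_l a_l\delta_l,\;w\Big\rangle\quad(1\le j\le q),\qquad c=c(z)=b(a(z),z).$$

At the teacher, $\nabla_\Theta F_k=a\otimes x$ and $\nabla_\Phi F_k=c\otimes x$, and all residuals vanish. The relevant Hessian blocks are therefore

$$\widehat A=\frac1n\sum_{\rm train}aa^\top\otimes xx^\top,\qquad \widehat C=\frac1n\sum_{\rm train}ac^\top\otimes xx^\top,$$

$$\widehat B=\frac1m\sum_{\rm valid}cc^\top\otimes xx^\top,\qquad \widehat D=\frac1m\sum_{\rm valid}ca^\top\otimes xx^\top.$$

W.h.p. $\widehat A$ and $\widehat B$ are positive definite (Appendix B). By the implicit function theorem, $u_1\circ u_2$ is then smooth near its fixed point $\Phi^\star$, with Jacobian

$$J=\widehat B^{-1}\widehat D\,\widehat A^{-1}\widehat C.$$

Write $\rho$ for the spectral radius. We call the teacher *stable* if $\rho(J)<1$, which gives local linear convergence. We call it *unstable* if $\rho(J)>1$. In that case, arbitrarily close starting points leave a fixed neighborhood of $\Phi^\star$, and the contraction hypothesis of Fan et al. fails in every choice of norms.

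Let $\mathbf A,\mathbf B,\mathbf C$ be the expectations of $\widehat A,\widehat B,\widehat C$. The population contraction factor

$$\rho_0=\rho(\mathbf B^{-1}\mathbf C^\top\mathbf A^{-1}\mathbf C)$$

is less than $1$ and does not depend on $d$ (Lemma A.1). With $\mathbb E_k$ denoting expectation over a token of user $k$, define the small matrices

$$A=\sum_k\mathbb E_k\,aa^\top,\quad B=\sum_k\mathbb E_k\,cc^\top,\quad C=\sum_k\mathbb E_k\,ac^\top,\quad L=B^{-1}C^\top A^{-1}.$$

Extreme tokens are described by the compact set

$$\mathcal K=\bigcup_k\Big\{(a,b(a,w)):\ |w|\le1,\ a\text{ a probability vector supported on }\arg\max_{j\in E_k}\langle\phi_j^\star,w\rangle\Big\}.$$

Note that $b(a,w)=0$ unless $w$ lies on a routing boundary. Finally, put

$$r(\omega)=\max\Big\{\rho_0,\ \max_{(a,b)\in\mathcal K}\rho\big(L(C+\omega\,ab^\top)\big)\Big\},\qquad \nu_\star=\max_{(a,b)\in\mathcal K}b^\top(I-LC)^{-1}La.$$

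### 3.3 Convergence Results

The results in this section hold under Assumptions 1 and 2 and the regime (1). They are proved in Appendix D.

**Theorem 3.1 (Exact Local Rate).** *With $\omega=\frac dn\sqrt{2\log n}$,*

$$\max\{\rho(J),\rho_0\}=r(\omega)+o_P(1+\omega).$$

The validation size does not enter the limit.

**Corollary 3.2 (Sample Size).** *Suppose $C\ne0$, which holds for almost every teacher. Then $\nu_\star>0$, and:*

1. *If $n\le\nu\,d\sqrt{2\log d}$ for a fixed $\nu<\nu_\star$, the teacher is unstable w.h.p. If $n=o(d\sqrt{\log d})$, then $\rho(J)\to\infty$ in probability.*
2. *If $n\ge\nu\,d\sqrt{2\log d}$ and $r(1/\nu)<1$, the teacher is stable w.h.p. Every sufficiently large constant $\nu$ qualifies.*

In practice, each minimization is replaced by a few gradient steps. This does not remove the instability, even with abundant validation data.

**Theorem 3.3 (Gradient Steps).** *Replace $u_1$ by $\tau_1$ gradient steps of size $\eta_1\in(0,2/\|B\|)$, and $u_2$ by $\tau_2$ steps of size $\eta_2\in(0,2/\|A\|)$, where $\tau_i\ge1$ and $\eta_i$ are fixed. Suppose $C\neq0$, $m/(d\log d)\to\infty$, and $n\le\nu\,d\sqrt{2\log d}$ with $\nu<\nu_\star$. Then w.h.p. the Jacobian of one round has spectral radius greater than $1$.*

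### 3.4 A Reweighted Algorithm

Give each token the weight $(1+|c|^2)^{-1}$ in both losses. Here $c$ is computed from the current parameters, and the weight is held fixed during each step. This is a bounded-influence weight of Mallows type (Hampel et al., 1986), and each user can compute it locally.

**Theorem 3.4 (Removing the Logarithm).** *With no condition on $n$ and $m$ beyond (1), the teacher is stable w.h.p. for (i) the reweighted algorithm, and (ii) the original algorithm with both steps run on the training set.*

So for $d\ll n\ll d\sqrt{\log d}$, discarding an arbitrarily large validation set and reusing the training set restores local convergence.

## 4. One Generalist and One Specialist

Let $N=q=1$, $\phi=\phi_1^\star$ and $\delta=\delta_1$, and let $\delta_\perp$ be the component of $\delta$ orthogonal to $\phi$. With $t=\tanh(\langle\phi,z\rangle/2)$,

$$a=\Big(\frac{1-t}2,\frac{1+t}2\Big),\qquad c=\frac{1-t^2}{4}\langle\delta,z\rangle.$$

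**Theorem 4.1 (Sharp Threshold).** *Suppose $\langle\delta,\phi\rangle\ne0$. Then*

$$\nu_\star=\frac{|\delta_\perp|}{6\sqrt3}\cdot\frac{|\mathbb E[ct]|}{\mathbb E[c^2]\,\mathbb E[t^2]-\mathbb E[ct]^2}>0.$$

*For every $\varepsilon>0$, the teacher is w.h.p. unstable if $n\le(\nu_\star-\varepsilon)d\sqrt{2\log d}$, and w.h.p. stable if $n\ge(\nu_\star+\varepsilon)d\sqrt{2\log d}$.*

*Proof.* Since $\mathbb Ec=\mathbb Et=0$, the regression of $c$ on $a$ is $C^\top A^{-1}a=t\,\mathbb E[ct]/\mathbb E[t^2]$. Hence

$$La=\frac{\mathbb E[ct]}{\mathbb E[c^2]\,\mathbb E[t^2]}\,t,\qquad LC=\frac{\mathbb E[ct]^2}{\mathbb E[c^2]\,\mathbb E[t^2]}. \tag{2}$$

Here $\mathbb E[ct]$ is a positive multiple of $\langle\delta,\phi\rangle$. The set $\mathcal K$ is given by $|t|\le1$ and $|b|\le\frac14(1-t^2)|\delta_\perp|$, and the maximum of $\frac14t(1-t^2)$ is $1/(6\sqrt3)$. This gives the formula for $\nu_\star$, and

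$$r(\omega)=\max\{\rho_0,\ LC+(1-LC)\nu_\star\omega\}.$$

Now apply Corollary 3.2. ∎

The most harmful tokens have $|t|=1/\sqrt3$, which means gate weights of about $0.21$ and $0.79$. The threshold is large for soft routers. If $|\phi|\to0$ at a fixed angle $\vartheta$ to $\delta$, expanding $t$ gives $\nu_\star\sim4|\cot\vartheta|/(3\sqrt3\,|\phi|)$.

The factor $\sqrt{\log d}$ comes from Gaussian tails. One heavy-tailed coordinate makes the cost polynomial.

**Theorem 4.2 (Heavy Tails).** *Let $z=(z_1,z_2)$ have independent coordinates, with $z_1$ standard Gaussian and $z_2$ Student with $\kappa>4$ degrees of freedom. Let $\phi\neq0$ lie on the first axis, and let both coordinates of $\delta$ be nonzero. Under (1), the teacher is stable w.h.p. if $n\gg d^{\kappa/(\kappa-1)}$, while $\rho(J)\to\infty$ in probability if $n\ll d^{\kappa/(\kappa-1)}$. Theorem 3.4 still holds.*

## 5. Conclusions

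Fitting the router and the experts on separate samples changes the order of the sample size needed for local convergence, even when the samples have the same distribution and the same optimum. The rate is set by individual training tokens near a routing boundary, and bounding their influence removes the extra cost.

Our results are local. They do not say where unstable iterates go or how large their loss is. They concern noiseless squared loss, dense routing and linear experts without weight decay. For more than two experts, we have not ruled out that $r(\omega)=1$ on an interval, where Theorem 3.1 would leave stability undecided.

## Impact Statement

This work is theoretical. We have not measured the instability or tested the reweighting in language models.

## A. Preliminaries

Matrix errors are measured in operator norm. Note that $|a|\le1$ and $|c|=O(|z|)$. In Appendices A and B and in Lemma C.2, $z$ need not be Gaussian. We use only that it is independent of $\xi$, has a positive density, and has a finite fourth moment.

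We use two standard facts.

**(G1)** With probability at least $1-2e^{-t^2/2}$, a $k\times l$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt l+t$ and, if $l\le k$, least singular value at least $\sqrt k-\sqrt l-t$ (Davidson & Szarek, 2001).

**(G2)** For fixed $w\in\mathbb R^n$, with probability at least $1-2e^{-d}$,

$$\Big\|\sum_iw_i(\xi_i\xi_i^\top-I)\Big\|=O\big(\sqrt d\,\|w\|_2+d\,\|w\|_\infty\big).$$

This is Bernstein's inequality with a union bound over a $1/4$-net of the sphere.

**Lemma A.1.** *The population Hessian $\begin{pmatrix}\mathbf A&\mathbf C\\\mathbf C^\top&\mathbf B\end{pmatrix}$ is positive definite, and its set of eigenvalues does not depend on $d$. The factor $\rho_0$ is less than $1$ and does not depend on $d$. The eigenvalues of $LC$ lie in $[0,\rho_0]$.*

*Proof.* Separating the $z$ and $\xi$ coordinates gives $\mathbf A=A_0\oplus(A\otimes I_d)$ with $A_0$ independent of $d$, and likewise for $\mathbf B$ and $\mathbf C$. By Schur complements, it remains to prove positive definiteness.

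A null vector gives linear forms $\lambda_j,\mu_j$ in $x$ with $\sum_ja_j\lambda_j+\sum_jc_j\mu_j\equiv0$ for every user. Put $\mu_0=0$ and multiply by the squared softmax denominator:

$$\sum_{j,l\in E_k}e^{\langle\phi_j^\star+\phi_l^\star,z\rangle}\big(\lambda_j+\langle\delta_j-\delta_l,z\rangle\mu_j\big)\equiv0.$$

By Assumption 2, distinct unordered pairs $\{j,l\}$ have distinct exponents. Such exponentials are linearly independent over the polynomials. The pair $\{j,j\}$ gives $\lambda_j=0$, and then $\{j,0\}$ gives $\mu_j=0$. ∎

**Lemma A.2.** *Let $g_d\to g$ pointwise on $\mathbb R^s$. Suppose $|g_d(z)|=O(1+|z|^2)$ uniformly in $d$, and $\varepsilon_d:=\frac dn\sup|g_d|\to0$. Then*

$$\frac1n\sum_{i\le n}g_d(z_i)x_ix_i^\top=\mathbb E[g(z)xx^\top]+o_P(1).$$

*Proof.* The averages of $g_d(z_i)$ and $g_d(z_i)z_iz_i^\top$ converge, by dominated convergence and the law of large numbers. The $z\xi$ block has expected squared Frobenius norm $\frac dn\mathbb E[g_d^2|z|^2]=O(\varepsilon_d)$. For the $\xi\xi$ block, apply (G2) conditionally with $w_i=g_d(z_i)/n$. We have $d\,\mathbb E\|w\|_2^2=O(\varepsilon_d)$ and $d\|w\|_\infty\le\varepsilon_d$. ∎

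## B. Structure of the Jacobian and the Upper Bound

Put $S=\widehat B^{-1}\widehat D$ and $\Lambda=1+\frac dn\max_{\rm train}|c_i|$.

**Proposition B.1.** *There are a set $\mathcal I$ of $o_P(d)$ training tokens and orthonormal vectors $v_i\in\{0\}\times\mathbb R^d$, $i\in\mathcal I$, determined by the training set, such that*

$$\widehat A=\mathbf A+o_P(1),\qquad \widehat C=\mathbf C+\frac dn\sum_{i\in\mathcal I}a_ic_i^\top\otimes v_iv_i^\top+o_P(\Lambda). \tag{3}$$

*Moreover, $\widehat B\succ0$ w.h.p., and there is a matrix $G$, determined by the validation set, such that*

$$S=(\mathbf B^{-1}-G)\mathbf C^\top+o_P(1),\qquad 0\preceq G\preceq\mathbf B^{-1},\qquad \operatorname{rank}G=o_P(d). \tag{4}$$

*Proof.* We apply Lemma A.2 to each user and each block.

*Training set.* The claim about $\widehat A$ is immediate. Let $\mathcal I=\{i:|c_i|>(n/d)^{3/4}\}$. The tokens outside $\mathcal I$ contribute $\mathbf C+o_P(1)$ to $\widehat C$. By Markov's inequality,

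$$\mathbb E\sum_{i\in\mathcal I}(1+|z_i|^2)\le n\,(d/n)^{3/2}\sum_k\mathbb E_k\big[|c|^2(1+|z|^2)\big]=o(d).$$

Let $X$ have columns $x_i$, $i\in\mathcal I$, and let $V=(v_i)$ be the polar factor of its $\xi$ part. The set $\mathcal I$ depends only on the $z_i$, so (G1) and the last display give $X/\sqrt d=V+o_P(1)$. The tokens in $\mathcal I$ contribute $\frac1nX\operatorname{diag}(a_{ij}c_{il})X^\top$ to block $(j,l)$ of $\widehat C$. This proves (3).

*Validation set.* Let $\mathcal I'=\{i:|c_i|^2>(m/d)^{3/4}\}$. Markov's inequality gives $|\mathcal I'|=o_P(d)$. Let $Y$ and $Z$ have columns $c_i\otimes x_i/\sqrt m$ and $a_i\otimes x_i/\sqrt m$ for $i\in\mathcal I'$. By Lemma A.2,

$$\widehat B=\mathbf B+YY^\top+o_P(1),\qquad \widehat D=\mathbf C^\top+YZ^\top+o_P(1),\qquad ZZ^\top=o_P(1).$$

The last estimate holds because the weights $aa^\top\mathbf 1_{\mathcal I'}$ are bounded and tend to zero pointwise.

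It follows that $\widehat B^{-1}=(\mathbf B+YY^\top)^{-1}+o_P(1)$. Although $Y$ may be large, $YY^\top\preceq\widehat B$ gives $\|\widehat B^{-1}Y\|\le\|\widehat B^{-1/2}\|=O_P(1)$. Hence $\widehat B^{-1}YZ^\top=o_P(1)$, and (4) holds with $G=\mathbf B^{-1}-(\mathbf B+YY^\top)^{-1}$. ∎

**Proposition B.2.** *With $J_i=L(C+\frac dna_ic_i^\top)$,*

$$\rho(J)\le\bar\rho+o_P(\Lambda),\qquad \bar\rho:=\max\Big\{\rho_0,\ \max_{\rm train}\rho(J_i)\Big\}.$$

*Proof.* The range of $G$ lies in $\mathbb R^q\otimes\mathcal U$ for a subspace $\mathcal U$ of dimension at most $q\operatorname{rank}G=o_P(d)$. This subspace is independent of the training set. By (G1), the projection of $V$ onto $\mathcal U$ has norm $o_P(1)$. Thus $G\Pi=o_P(1)$ for $\Pi=I_q\otimes VV^\top$.

We may therefore replace $G$ in (4) by $G'=(I-\Pi)G(I-\Pi)$. Since $\Pi$ commutes with $\mathbf B$, we still have $0\preceq G'\preceq\mathbf B^{-1}$. Now $J=J^\circ+o_P(\Lambda)$, where

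$$J^\circ=(\mathbf B^{-1}-G')\mathbf C^\top\mathbf A^{-1}\Big(\mathbf C+\frac dn\sum_{i\in\mathcal I}a_ic_i^\top\otimes v_iv_i^\top\Big).$$

This matrix is an orthogonal direct sum. On $\mathbb R^q\otimes v_i$ it acts as $J_i$. On $\ker\Pi$, its conjugate by $\mathbf B^{1/2}$ is

$$(I-\mathbf B^{1/2}G'\mathbf B^{1/2})\;\mathbf B^{-1/2}\mathbf C^\top\mathbf A^{-1}\mathbf C\,\mathbf B^{-1/2},$$

which has norm at most $\rho_0$.

Fix $\varepsilon>0$. For $|\lambda|\ge\bar\rho+\varepsilon\Lambda$, we get $\|(\lambda-J^\circ)^{-1}\|=O_\varepsilon(1/\Lambda)$. This follows from Cramer's rule on the $q\times q$ blocks, whose norms are $O(\Lambda)$, and from a Neumann series on $\ker\Pi$. So w.h.p. no such $\lambda$ is an eigenvalue of $J$. ∎

## C. Tools for the Lower Bound

The approximation $J\approx J^\circ$ does not give a lower bound. In growing dimension, a small perturbation can collapse the spectral radius. For instance, a self-adjoint operator whose spectrum is an interval containing $0$ is a norm limit of nilpotents (Herrero, 1974).

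Instead, we plant one token with an adjustable amplitude $h$. We show that the predicted eigenvalue can be absent for only boundedly many of any given amplitudes, and that the planting barely changes the law of the data. We use the following extension of Montel's theorem.

**Theorem (Dufresnoy, 1944; see Kobayashi, 1998, §3.10).** *Every sequence of holomorphic maps from a disc to $\mathbb{CP}^\ell$ that omit $2\ell+1$ fixed hyperplanes in general position has a subsequence converging locally uniformly to a holomorphic map into $\mathbb{CP}^\ell$.*

**Lemma C.1.** *Fix an integer $\ell\geq1$, a real $p\times p$ matrix $M$, vectors $e,f\in\mathbb R^p$, a number $\varrho>\rho(M)$, and an interval $\mathcal H$ on which $\rho(M+h\,ef^\top)>\varrho$. Let $W'$ and $W(h)$ be random matrices on $\mathbb R^p\otimes\mathbb R^{s+d}$, and let $v$ be a random unit vector. Suppose that the following hold w.h.p., for each $y\in\mathbb R^p$ and $h\in\mathcal H$.*

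- *(a) $\|W'\|=O_P(1)$ and $W'(y\otimes v)=My\otimes v+o_P(1)$.*
- *(b) $W(h)-W'$ has rank at most $\ell$ and equals $h\,ef^\top\otimes vv^\top+o_P(1)$.*
- *(c) For some scalars $\gamma(h)=1+o_P(1)$, the function $P_\zeta(h)=\gamma(h)\det(I-\zeta W(h))$ is a polynomial in $(\zeta,h)$ of degree at most $\ell$ in $h$.*

*Then for any distinct $h_1,\dots,h_K\in\mathcal H$,*

$$\limsup_{d\to\infty}\frac1K\sum_{j=1}^K\mathbb P\big(\rho(W(h_j))\le\varrho\big)\le\frac{2\ell}K.$$

*Proof.* It suffices to show, for any $2\ell+1$ distinct points $h_j$, that the event "$\rho(W(h_j))\le\varrho$ for all $j$" has probability tending to zero. Suppose it does not. Along a subsequence, we can then pick one outcome in this event for each $d$, so that (a)–(c) hold at these points with deterministic $O(1)$ and $o(1)$.

On the disc $|\zeta|<1/\varrho$ we have $P_\zeta(h_j)\ne0$. So $\zeta\mapsto[P_\zeta]$ maps the disc into the projective space of polynomials of degree at most $\ell$, and it omits the hyperplanes $H_j=\{P:P(h_j)=0\}$. These are in general position, because a nonzero such polynomial has at most $\ell$ roots. By Dufresnoy's theorem, a subsequence converges to a holomorphic map $\Gamma$.

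We identify $\Gamma$ near the origin. For small $|\zeta|$, the matrix $R=(I-\zeta W')^{-1}$ is bounded, and

$$\frac{\det(I-\zeta W(h_j))}{\det(I-\zeta W')}=\det\big(I-\zeta R\,(W(h_j)-W')\big)=1-h_j\zeta\,(f\otimes v)^\top R\,(e\otimes v)+o(1).$$

The second equality uses (b): we compare two determinants on a common invariant subspace of dimension at most $\ell+1$. By (a), the right side tends to $1-h_j\psi(\zeta)$, where

$$\psi(\zeta)=\zeta f^\top(I-\zeta M)^{-1}e.$$

By interpolation in $h$, $\Gamma(\zeta)=[h\mapsto1-h\psi(\zeta)]$ near $0$. Since $\varrho>\rho(M)$, the function $\psi$ is holomorphic on the whole disc, so this identity holds there too.

By Hurwitz's theorem, $\Gamma$ either misses $H_1$ or lies in it. Since $\psi(0)=0$, it misses $H_1$. But

$$1-h_1\psi(\zeta)=\frac{\det(I-\zeta(M+h_1ef^\top))}{\det(I-\zeta M)}$$

has a zero in the disc, because $\rho(M+h_1ef^\top)>\varrho$. This is a contradiction. ∎

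Now replace one training token of a given user by $x(h)=(z(h),\xi)$. Here $\xi$ is a fresh Gaussian vector, and $z(\cdot)$ is independent of everything else. Let $J(h)$ be the resulting Jacobian. Primes denote matrices with this token deleted, and $v=(0,\xi)/|\xi|$.

**Lemma C.2.** *Let $\sigma=\sigma_d\ge1$ satisfy $1/\sigma\to\alpha$ and $\Lambda=O_P(\sigma)$. Suppose that $z(h)$ is affine in $h$, that $|z(h)|^2=o(d)$, and that $a(z(h))$ does not depend on $h$. Suppose also that*

$$a(z(h))\to a,\qquad \frac d{n\sigma}\,c(z(h))\to hf.$$

*Then $W(h)=J(h)/\sigma$ and $W'=J'/\sigma$ satisfy (a)–(c), with $M=\alpha LC$, $e=La$ and $\ell=3$.*

*Proof.* Deleting an ordinary token changes $\widehat A$ and $\widehat C$ by $O_P(d/n)$, so (3) holds for $\widehat A'$ and $\widehat C'$. The vector $v$ is uniform on a sphere and independent of $G$ and $V$, which have rank $o_P(d)$. Thus $G(y\otimes v)=o_P(1)$ and $V^\top v=o_P(1)$. Together with (3) and (4), this gives (a).

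For (b), write

$$J(h)-J'=S\big(\widehat A(h)^{-1}-\widehat A'^{-1}\big)\widehat C'+S\widehat A(h)^{-1}\big(\widehat C(h)-\widehat C'\big).$$

Each term has rank at most one, and the first has norm $O_P(\sigma d/n)$. In the second,

$$(\widehat C(h)-\widehat C')/\sigma=h\,af^\top\otimes vv^\top+o_P(1),\qquad S\widehat A(h)^{-1}(a\otimes v)=La\otimes v+o_P(1).$$

For (c), take $\gamma(h)=\det\widehat A(h)/\det\widehat A'=1+O_P(d/n)$. Then

$$P_\zeta(h)=\det\big(\widehat A(h)-\zeta\,\widehat C(h)S/\sigma\big)\big/\det\widehat A'.$$

The planted token enters this determinant as a rank-one term. Its entries have degree at most $3$ in $h$, because its gate is constant while $x(h)$ and $c(z(h))$ are affine. ∎

**Lemma C.3.** *If the law $Q$ of $z(h)$ has density at most $\varepsilon n$ with respect to the law $P$ of $z$, then the laws of $J(h)$ and $J$ are within $\sqrt\varepsilon$ in total variation. The same holds for any statistic that is symmetric in that user's training tokens.*

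*Proof.* By symmetry, we may plant at a uniformly random position. The likelihood ratio is then $\frac1n\sum_i\frac{dQ}{dP}(z_i)$. It has mean $1$ and variance at most $\varepsilon$. ∎

**Lemma C.4.** *Let $z$ be Gaussian. Arbitrarily close to any point of $\mathcal K$ there is a point $(a,b)$ with the following property. For $h$ in an interval around $1$, there are random vectors $z(h)$, affine in $h$ and of norm $O(\sqrt{\log n})$, such that $a(z(h))$ does not depend on $h$,*

$$a(z(h))\to a,\qquad c(z(h))/\sqrt{2\log n}\to hb,$$

*and the law of $z(h)$ has density $o(n)$ with respect to that of $z$.*

*Proof.* Write the point as $(a,b(a,w))$ for a user $k$. After a small change, $|w|<1$ and $a_j>0$ on the whole set $\mathcal T=\arg\max_{j\in E_k}\langle\phi_j^\star,w\rangle$.

By Assumption 2, there is a vector $y_0$ for which $\langle\phi_j^\star,y_0\rangle-\log a_j$ is constant on $\mathcal T$. For the same reason, there is a linear map $\Delta$ with

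$$\langle\phi_j^\star,\Delta z\rangle=0,\qquad\langle\delta_j,\Delta z\rangle=\langle\delta_j,z\rangle\qquad(j\in E_k). \tag{5}$$

The map $\Delta_h=I+(h-1)\Delta$ preserves $a(z)$ and multiplies $c(z)$ by $h$. With $U$ uniform on the unit ball, put

$$z(h)=\Delta_h\big(\sqrt{2\log n}\,w+y_0+U/\log n\big).$$

The two limits follow. For $h$ near $1$, $\Delta_h$ is invertible and $|\Delta_hw|<1$. The vector $z(h)$ is then uniform on an ellipsoid of volume $n^{o(1)}$, on which the Gaussian density is $n^{-|\Delta_hw|^2+o(1)}$. So its relative density is at most $n^{|\Delta_hw|^2+o(1)}=o(n)$. ∎

## D. Proofs of the Main Results

In the first three proofs, put $\sigma=1+\omega$. By passing to subsequences, we may assume that $1/\sigma\to\alpha\in[0,1]$. Put $\beta=1-\alpha$.

### D.1 Proof of Theorem 3.1

*Upper bound.* We have $\max_i|z_i|\le(1+o_P(1))\sqrt{2\log n}$, so $\Lambda=O_P(\sigma)$. If $z/\sqrt{2\log n}\to w$ and $a(z)\to a$ along a sequence, then $a$ is supported on the maximizers of $\langle\phi_j^\star,w\rangle$. By compactness, the pairs $(a_i,c_i/\sqrt{2\log n})$ are therefore uniformly within $o_P(1)$ of $\mathcal K$. The spectral radius is uniformly continuous on bounded sets of $q\times q$ matrices. Hence Proposition B.2 gives $\rho(J)\le r(\omega)+o_P(\sigma)$.

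*Lower bound.* The ratio $r(\omega)/\sigma$ tends to

$$r_\infty=\max\Big\{\alpha\rho_0,\ \max_{\mathcal K}\rho\big(\alpha LC+\beta Lab^\top\big)\Big\}.$$

If $r_\infty=\alpha\rho_0$, there is nothing to prove. Otherwise $\beta>0$, which forces $\log n=o(d)$. Fix $\varrho\in(\alpha\rho_0,r_\infty)$.

Lemma C.4 gives a point $(a,b)$ and vectors $z(h)$ with $\rho(\alpha LC+h\beta Lab^\top)>\varrho$ for $h$ near $1$. Apply Lemma C.2 with $f=\beta b$, and then Lemmas C.1 and C.3. For every $K$, we obtain

$$\limsup_{d\to\infty}\mathbb P\big(\rho(J)\le\varrho\sigma\big)\le6/K.$$

Let $K\to\infty$ and then $\varrho\uparrow r_\infty$. ∎

### D.2 Proof of Corollary 3.2

*Genericity.* For fixed $\Phi^\star$, the matrix $C$ is linear in $(\delta_j)$. At $\delta_j=\phi_j^\star$,

$$\sum_{j\ge1}(C_{jj}-C_{0j})=\sum_k\mathbb E_k\operatorname{Cov}_{j\sim a}(a_j,\log a_j)>0.$$

So $C$ vanishes only on a proper subspace.

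*Positivity.* For any $q\times(q+1)$ matrix $H$,

$$\operatorname{tr}(HC)>0\quad\Longrightarrow\quad\max_{\mathcal K}b^\top Ha>0. \tag{6}$$

Indeed, $\operatorname{tr}(HC)=\sum_k\mathbb E_k\,c^\top Ha$, so some token has $c^\top Ha>0$. For small $\varepsilon>0$, its pair $(a,\varepsilon c)$ lies in $\mathcal K$: take $w=\varepsilon\Delta z$, with $\Delta$ from (5).

When $C\ne0$, the eigenvalues of $LC$ lie in $[0,1)$ and are not all zero. So (6) gives $\nu_\star>0$ and $\max_{\mathcal K}b^\top La>0$.

*Part 1.* Here $\liminf\omega>1/\nu_\star$. For $\omega>1/\nu_\star$ and a pair $(a,b)$ attaining $\nu_\star$,

$$\det\big(I-L(C+\omega ab^\top)\big)=\det(I-LC)\,(1-\omega\nu_\star)<0. \tag{7}$$

So $L(C+\omega ab^\top)$ has a real eigenvalue greater than $1$, and $r(\omega)>1$. Also, $r(\omega)/\omega\to\max_{\mathcal K}|b^\top La|>0$ as $\omega\to\infty$. Both claims now follow from Theorem 3.1.

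*Part 2.* Here $\limsup\omega\le1/\nu$. The function $r$ is continuous, and $r(0)=\rho_0<1$. It is nondecreasing, because $\mathcal K$ is closed under shrinking $b$. Apply Theorem 3.1. ∎

### D.3 Proof of Theorem 3.3

W.h.p. every validation token has $|z|^2\le3\log m$, and $d\log m/m\to0$. Lemma A.2 with this truncation gives $\widehat B=\mathbf B+o_P(1)$ and $\widehat D=\mathbf C^\top+o_P(1)$.

Let $\chi_i(t)=(1-(1-\eta_it)^{\tau_i})/t$. This polynomial is positive on $(0,2/\eta_i)$. The order of the two steps does not affect the spectrum. With the experts first, the Jacobian of one round is

$$\widehat W=I-\begin{pmatrix}\chi_2(\widehat A)&0\\-\chi_1(\widehat B)\widehat D\chi_2(\widehat A)&\chi_1(\widehat B)\end{pmatrix}\begin{pmatrix}\widehat A&\widehat C\\\widehat D&\widehat B\end{pmatrix}. \tag{8}$$

Let $M_0$ be the same expression with $A,B,C,C^\top$ in place of $\widehat A,\widehat B,\widehat C,\widehat D$. It describes block gradient steps, none of which increases the positive definite quadratic form with these blocks. Hence $\rho(M_0)\le1$. Replacing only the upper right block $C$ by $C+ab^\top$ adds $ef_0^\top$, where

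$$e=\begin{pmatrix}-\chi_2(A)a\\\chi_1(B)C^\top\chi_2(A)a\end{pmatrix},\qquad f_0=\begin{pmatrix}0\\b\end{pmatrix}.$$

We claim that some $(a,b)\in\mathcal K$ has $\rho(\alpha M_0+\beta ef_0^\top)>\alpha$.

- If $\alpha>0$, put $\omega_\infty=\beta/\alpha>1/\nu_\star$. Then $\det(I-M_0-\omega_\infty ef_0^\top)$ is a positive multiple of (7) at $\omega_\infty$. So $M_0+\omega_\infty ef_0^\top$ has an eigenvalue greater than $1$.
- If $\alpha=0$, apply (6) with $H=\chi_1(B)C^\top\chi_2(A)$ to get $f_0^\top e>0$.

Choose $\varrho$ strictly between $\alpha$ and this spectral radius, and plant a token by Lemma C.4. Expression (8) is a fixed polynomial in the four blocks, and it is affine in $\widehat C$. The estimates on $\widehat A$ and $\widehat C$ in the proof of Lemma C.2 therefore give (a) and the approximation in (b) for $\widehat W/\sigma$, with $M=\alpha M_0$ and $f=\beta f_0$.

By telescoping, $\widehat W(h)-\widehat W'$ has bounded rank. Its entries are polynomials in $h$ of bounded degree. Expanding the determinant in minors of this difference gives (c), with $\gamma=1$ and some fixed $\ell$. Lemmas C.1 and C.3 now show that $\rho(\widehat W)>\varrho\sigma>1$ w.h.p. ∎

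### D.4 Proof of Theorem 3.4

(i) In the stationarity equations, derivatives of the weights multiply residuals, which vanish at the teacher. So the linearization is the same as with the weights fixed at their teacher values. The weighted entries of $aa^\top$, $ac^\top$ and $cc^\top$ are bounded. By Lemma A.2, both empirical Hessians converge in norm to the same weighted population Hessian.

The weights are positive, so the proof of Lemma A.1 shows that this Hessian is positive definite, uniformly in $d$. The corresponding Jacobian is a strict contraction in the norm given by its router block. This persists under an $o_P(1)$ perturbation.

(ii) The full unweighted training Hessian dominates the weighted one, so it is positive definite w.h.p. When both steps use this Hessian, its Schur complement gives $\rho(J)<1$. ∎

### D.5 Proof of Theorem 4.2

Put $\sigma=d\,n^{1/\kappa-1}$. Since $\max_i|c_i|=O_P(n^{1/\kappa})$, we have $\Lambda=1+O_P(\sigma)$. If $n\gg d^{\kappa/(\kappa-1)}$, then $\sigma\to0$, and Proposition B.2 gives $\rho(J)\le\rho_0+o_P(1)$.

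Now let $n\ll d^{\kappa/(\kappa-1)}$, so that $\sigma\to\infty$. Fix $\varepsilon>0$, and let $U_1,U_2$ be independent and uniform on $[1,2]$. For $h\in[1,2]$, plant

$$z(h)=\big(U_1,\ \varepsilon hU_2\,n^{1/\kappa}\big).$$

Its relative density is $O(\varepsilon^\kappa n)$, its gate does not depend on $h$, and $|z(h)|^2=o(d)$. Conditionally on $U_1,U_2$, Lemma C.2 applies with $M=0$ and

$$f=\tfrac14(1-t^2)\,\delta^{(2)}\varepsilon U_2,$$

where $\delta^{(2)}$ is the second coordinate of $\delta$.

Formula (2) still holds, with $\mathbb E[ct]\neq0$. So $|f\,La|>\varrho$ for some $\varrho=\varrho(\varepsilon)>0$, uniformly in $U_1,U_2$. Apply Lemma C.1 conditionally, integrate using the reverse Fatou lemma, and apply Lemma C.3. This gives

$$\limsup_{d\to\infty}\mathbb P\big(\rho(J)\le\varrho\sigma\big)\le6/K+O(\varepsilon^{\kappa/2}).$$

Since $\sigma\to\infty$ and $K,\varepsilon$ are arbitrary, $\rho(J)\to\infty$ in probability. Finally, the proof of Theorem 3.4 used only Appendix A, so it applies unchanged. ∎
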